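# EXACT STEPLENGTH LIMITS FOR VARIABLY PRECONDITIONED THREE-TERM SECANT DIRECTIONS ON CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Han proposed switching between two three-term conjugate gradient directions that satisfy the secant condition. One of them arises by deleting a term from the memoryless BFGS direction. We ask whether these directions, without restarts or truncations, can be used with a constant steplength $\alpha\in(0,2)$. Consider strictly convex quadratics with Hessian $A$, and variable preconditioners $H_k$ such that the spectra of $H_kA$ stay in a compact subset of $(0,L)$. For the BFGS direction, convergence is guaranteed exactly when $L\le 1+2/\alpha$. The limit for unit steps is thus 3, whereas the classical argument gives 2. For the switch in Dong and Han's second algorithm, the exact condition is $L\le1-\alpha/2$. Moving their switching point from 1 to 2 is optimal and permits steplengths asymptotic to $1/L$. The sufficient conditions also give local convergence at nondegenerate minimizers of $C^2$ functions. Without preconditioning, the original switch with unit steps can diverge on a quadratic of two variables whose eigenvalues both lie in $(0,1)$.

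**Key words:** *three-term conjugate gradient method, secant condition, memoryless BFGS method, constant steplength, variable preconditioning*

**Mathematics Subject Classification:** *65K05, 90C53*

## 1 Introduction

Consider the unconstrained problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth with gradient $g$. A three-term conjugate gradient (CG) method generates

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\tag{1.2}$$

where $d_{k+1}$ is a combination of $g_{k+1}$, $s_k$ and $y_k=g_{k+1}-g_k$. Curvature information is often introduced through the secant condition

$$d_{k+1}^Ty_k=-g_{k+1}^Ts_k,\tag{1.3}$$

which holds for the direction of Perry [10] and for the memoryless BFGS direction [13].

Dong and Han [5] built their two-side approximating strategy on two further solutions of (1.3). The first is the untruncated modified Dai–Liao (MDL) direction of Babaie-Kafaki and Ghanbari [1]. For the second, they write the memoryless BFGS direction as a four-term extension of the Dai–Kou (DK) direction, delete the last term, and adjust the third to restore (1.3). Their Algorithm 4.1 takes the first direction if $s_k^Ty_k\ge\|y_k\|^2$ and the second otherwise.

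Condition (1.3) gives a direction the scale of a Newton step. This suggests a question: *for which problems can these directions be used without a line search, and what are the effects of the deleted term and of the switching point?*

The closest results known to us are the following.

- Sun and Zhang [14] and Dai [4] studied classical two-term CG formulas with explicit or constant steplengths.
- On a quadratic with Hessian $A$, a BFGS update of $H$ does not increase $\|I-A^{1/2}HA^{1/2}\|$. This is the projection argument underlying the local theory of Broyden, Dennis and Moré [3]. It gives unit-step convergence of memoryless and limited memory BFGS [8] when the spectrum of $HA$ lies in $(0,2)$, the same interval as for the gradient method. The full-memory method accumulates information about $A$ and has a different theory [12].
- Constant steplength bounds for limited memory BFGS, such as that of Berahas, Nocedal and Takáč [2], cover general strongly convex functions but deteriorate with the condition number.

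We answer the question for strictly convex quadratics. We allow a preconditioner $H_k$ that changes between iterations, as Knyazev and Lashuk [6] did in their worst-case study of linear CG. For unit steps, the largest interval $(0,L)$ for the spectra of $H_kA$ that guarantees convergence, in the sense of Definition 2.3, is as follows.

| Direction | Largest $L$ |
|---|---|
| memoryless BFGS | $3$ |
| Perry | $2$ |
| MDL, or the switch of [5] | $1/2$ |
| three-term DK alone | none |

The sufficient conditions include the case $H_k=I$ of [5], and do not involve the smallest eigenvalue. Their necessity generally uses variable $H_k$, so we treat $H_k=I$ separately. Combining a sector inequality with a Lyapunov function is a familiar technique [7]. The new ingredient is a Lyapunov function that discounts the part of the error along the last step.

Section 2 places the directions in one family. Section 3 contains the convergence analysis, and Section 4 treats switching rules. Section 5 concerns the unpreconditioned method, and Section 6 concludes.

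## 2 A Family of Secant Directions

Let $H_k$ be symmetric positive definite, and put

$$\theta_k=\frac{g_{k+1}^Ts_k}{s_k^Ty_k},\qquad \gamma_k=\frac{s_k^Ty_k}{y_k^TH_ky_k}.$$

For a real parameter $\delta_k$, define

$$d_{k+1}=-H_kg_{k+1}+\beta_ks_k+(1-\delta_k)\theta_kH_ky_k,\qquad
\beta_k=\frac{g_{k+1}^TH_ky_k}{s_k^Ty_k}-\Big(1+\frac{1-\delta_k}{\gamma_k}\Big)\theta_k.\tag{2.1}$$

This $\beta_k$ is the unique value for which (1.3) holds. By a *rule* we mean a function $\delta:(0,\infty)\to\mathbb R$.

**Algorithm 2.1.** (Secant directions with a constant steplength)

**Step 1.** Choose a rule $\delta$, a steplength $\alpha>0$ and points $x_1\ne x_2$. Set $k=1$.

**Step 2.** If $g_{k+1}=0$, stop.

**Step 3.** Choose $H_k$, set $\delta_k=\delta(\gamma_k)$, and compute $d_{k+1}$ by (2.1).

**Step 4.** Set $x_{k+2}=x_{k+1}+\alpha d_{k+1}$ and $k=k+1$. Go to Step 2.

**Remark 2.2.** The rule $\delta=0$ gives the direction of the BFGS update of $H_k$, which for $H_k=I$ is (2.11) of [5]. The rules $\delta=1$, $\delta=2$ and $\delta=\gamma$ give the Perry, MDL and three-term DK directions. We call $\delta$ a *switching rule* if $\delta(\gamma)\in\{\gamma,2\}$ for every $\gamma$. Formula (4.6) of [5], with its restarts and truncations removed, is the rule

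$$\delta^{DH}(\gamma)=\gamma\quad(\gamma<1),\qquad \delta^{DH}(\gamma)=2\quad(\gamma\ge1).\tag{2.2}$$

We do not use the descent estimates of [5]. For $n=1$ and $H_k=1$, condition (1.3) forces $d_{k+1}=-\gamma_kg_{k+1}$. Hence the constant 1 stated in [5, Theorem 4.3] cannot hold at a secant step with $\gamma_k<1$.

Except in Theorem 4.3, we take $f(x)=\frac12(x-x^*)^TA(x-x^*)$ with $A$ symmetric positive definite.

**Definition 2.3.** A rule is *$L$-stable* with steplength $\alpha$ if Algorithm 2.1 stops or converges to $x^*$ for all $n$, $A$, $x_1$, $x_2$, and every sequence $\{H_k\}$ for which the eigenvalues of all $H_kA$ lie in a common interval $[\mu,\ell]\subset(0,L)$.

For $n=1$, each step multiplies the error by $1-\alpha$. We therefore assume throughout that

$$0<\alpha<2.$$

The substitution $x\mapsto A^{1/2}(x-x^*)$, $H_k\mapsto A^{1/2}H_kA^{1/2}$ preserves the algorithm. In the proofs we may thus assume that $A=I$ and $x^*=0$. To describe one step, write $x=x_{k+1}\neq0$, $x_+=x_{k+2}$ and $d=d_{k+1}$, drop the other indices, and put

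$$u=\frac{s_k}{\|s_k\|},\qquad \Pi=I-uu^T,\qquad h=\Pi x,\qquad t=u^Tx,\qquad v=h+\delta tu,$$

$$P=v^THv,\qquad r=u^THv,\qquad S=\alpha^2\|d\|^2,\qquad \Delta=\|x\|^2-\|x_+\|^2.$$

A subscript $+$ denotes the value at the next step.

**Lemma 2.4.** *We have $\gamma=1/(u^THu)$ and $d=-\Pi Hv-tu\ne0$. Moreover,*

$$-x^Td=P-\delta tr+t^2,\qquad \|d\|^2=\|Hv\|^2-r^2+t^2,\tag{2.3}$$

$$\Delta=-2\alpha x^Td-S,\qquad 4t_+^2=(S-\Delta)^2/S.\tag{2.4}$$

*Proof.* Since $g_{k+1}=x$ and $y_k=s_k$, the formula for $\gamma$ holds and $\theta_ky_k=tu$. Hence $d=-Hv+\beta_ks_k$, while (1.3) says that $u^Td=-t$. This gives the formula for $d$. If $d=0$, then $t=0$ and $h^THh=0$, so $x=0$.

Equations (2.3) follow from $h^THv=P-\delta tr$ and $\|\Pi Hv\|^2=\|Hv\|^2-r^2$. Expanding $\|x+\alpha d\|^2$ gives the first equation in (2.4). The second follows from $x_+^T(\alpha d)=(S-\Delta)/2$. □

**Remark 2.5.** A step depends only on $x$, the line spanned by $u$, and $H$. It commutes with dilations and orthogonal changes of variables, and two states with the same ratio $T=|t|/\|h\|$ are related by such maps. Thus any finite block of steps that restores $T$ can be repeated indefinitely. The repetitions use orthogonal conjugates of the same matrices, and each multiplies $\|x\|$ by the same factor.

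## 3 Convergence Analysis

The results are expressed through the inequalities

$$\delta^2\le(2-\alpha)\big(\alpha+(2-\alpha L)\gamma\big),\tag{3.1}$$

$$\alpha^2\delta^2L^2\le4(2-\alpha)(2+\alpha-\alpha L).\tag{3.2}$$

**Lemma 3.1.** *Let $\mu I\preceq H\preceq\ell I$ with $0<\mu\le\ell<L$. Suppose that one of the following holds:*

*(a) $\alpha L\le2$, (3.1) is satisfied, and $b=0$;*

*(b) $\alpha L>2$, (3.2) is satisfied, and $b=4(\alpha L-2)/(3\alpha L-4)$.*

*Then $0\le b<1$, and $V=\|x\|^2-bt^2$ satisfies $V_+\le(1-c\mu)V$, where $c>0$ depends only on $\alpha,\ell,L$.*

*Proof.* Put $K=\alpha L$. In case (b), (3.2) gives $K\le2+\alpha<4$, so $0<b<1$.

We first show that $\delta^2\le4\gamma$, using $\gamma L>1$. In case (a), this follows from $\alpha+(2-K)\gamma\le2\gamma$. In case (b), we have $2+\alpha-K<\alpha$, so $\delta^2L\le4(2-\alpha)/K\le4$.

The Cauchy–Schwarz inequality gives $\gamma r^2\le P$, and hence $|\delta r|\le2\sqrt P$. Since $x=v+(1-\delta)tu$,

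$$\mu V\le x^THx\le2P+2(1-\delta)^2t^2/\gamma\le2P+(4L+16)t^2.$$

It therefore suffices to bound $V-V_+$ below by a positive multiple of $P+t^2$.

From Lemma 2.4 and $\|Hv\|^2\le\ell P$, we obtain

$$\Delta\ge\alpha\big[(2-\alpha\ell)P+\alpha r^2-2\delta tr+(2-\alpha)t^2\big].\tag{3.3}$$

The bracket is at least $(2-\alpha)t^2-4|t|\sqrt P-2P$. With $\epsilon=(2-\alpha)/12$, it follows that

$$P\le\epsilon^2t^2\quad\Longrightarrow\quad \Delta\ge\tfrac12\alpha(2-\alpha)t^2\ \text{ and }\ S\le\alpha^2(L+1)t^2.\tag{3.4}$$

*Case (a).* By (3.1), the quadratic form $(\alpha+(2-K)\gamma)r^2-2\delta tr+(2-\alpha)t^2$ is nonnegative. Since $P\ge\gamma r^2$, (3.3) yields

$$V-V_+=\Delta\ge\alpha^2(L-\ell)P.\tag{3.5}$$

*Case (b).* By (2.3),

$$\begin{aligned}-Lx^Td-\|d\|^2&\ge(L-\ell)P+r^2-L\delta tr+(L-1)t^2\\&\ge(L-\ell)P+\big(L-1-L^2\delta^2/4\big)t^2.\end{aligned}$$

Inequality (3.2) is equivalent to $\alpha^2(L-1-L^2\delta^2/4)\ge2(K-2)$. Multiplying by $2\alpha^2$ and using (2.4), we get

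$$K\Delta+(K-2)S\ge2\alpha^2(L-\ell)P+4(K-2)t^2.$$

Also by (2.4), $S=4t_+^2+2\Delta-\Delta^2/S$. Substitution gives

$$(3K-4)(V-V_+)\ge2\alpha^2(L-\ell)P+(K-2)\Delta^2/S.\tag{3.6}$$

If $P>\epsilon^2t^2$, the term in $P$ in (3.5) or (3.6) gives the required bound. Otherwise, (3.4) bounds both $\Delta$ and $\Delta^2/S$ below by positive multiples of $t^2$, and $t^2\ge(P+t^2)/2$. □

Since $(1-b)\|x\|^2\le V\le\|x\|^2$, a run in which Lemma 3.1 applies at every step satisfies

$$f(x_k)\le(1-b)^{-1}(1-c\mu)^{k-2}f(x_2),\qquad k\ge2.\tag{3.7}$$

The next two lemmas describe how convergence can fail. Put

$$\zeta=1+\frac2\alpha,\qquad T_*=\sqrt{\frac{2+\alpha}{2-\alpha}}.$$

**Lemma 3.2.** *Suppose that a symmetric $2\times2$ matrix $H$ with $0\prec H\prec LI$ satisfies*

$$H_{22}+\delta(1/H_{11})\,T_*H_{12}=\zeta.\tag{3.8}$$

*Then the rule is not $L$-stable.*

*Proof.* Take $u=(1,0)^T$ and $x=(T_*,1)^T$. Then $d=-(T_*,\zeta)^T$. From $\alpha\zeta=2+\alpha=(2-\alpha)T_*^2$, we obtain $-\alpha x^Td=2T_*^2$ and $S=4T_*^2$. By (2.4), $\Delta=0$ and $t_+^2=T_*^2$. The step thus preserves both $\|x\|$ and $T$, and Remark 2.5 applies. □

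**Lemma 3.3.** *Suppose that, for some $\gamma>1/L$, the value $\delta=\delta(\gamma)$ violates (3.1) and satisfies $\delta^2\ge(2-\alpha)\gamma$. Then the rule is not $L$-stable. In fact, it has an unbounded admissible run in $\mathbb R^3$.*

*Proof.* The construction has three phases.

**Phase 1.** (Increasing $\|x\|$ while decreasing $|t|$) Define

$$Q(p)=1-\delta^2p(1-\gamma p),\qquad \Sigma(p)=\alpha^2\big(1+(L\gamma-1)\delta^2p^2\big),\qquad \Gamma=\Sigma-2\alpha Q.$$

Let $p_1=(2-\alpha)/\delta^2\le1/\gamma$. Then $\Gamma(0)<0$, while

$$\Gamma(p_1)=\alpha(2-\alpha)\Big[1-\frac{(2-\alpha)(\alpha+(2-\alpha L)\gamma)}{\delta^2}\Big]>0.$$

On $[0,p_1]$ we have $Q\le1$, so $\alpha^2\le\Sigma\le2\alpha+\Gamma$. Fix $p\in(0,p_1)$ for which $\Gamma$ is positive and so small that

$$0<\omega:=\frac{(\Sigma+\Gamma)^2}{4\Sigma}\le\frac\alpha2+\frac{3\Gamma}4+\frac{\Gamma^2}{4\alpha^2}<1.$$

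Choose $T_0>0$ with $1+\delta^2T_0^2<L\gamma$. For any state in $\mathbb R^3$ with $0<T\le T_0$, there is a unit vector $a$ such that

$$a^Tu=(L\gamma)^{-1/2},\qquad a^Th=\delta t(\gamma p-1)(L\gamma)^{-1/2}.$$

Taking its component along $u\times h$ positive makes it continuous in the state.

For the moment, use the singular matrix $H=Laa^T$. Then

$$u^THu=1/\gamma,\qquad r=p\delta t,\qquad P=\gamma r^2,\qquad \|Hv\|^2=LP.$$

Since $t\ne0$, formulas (2.3) and (2.4) remain valid. They give $-x^Td=Qt^2$ and $S=\Sigma t^2$, and hence

$$\|x_+\|^2=\|x\|^2+\Gamma t^2,\qquad t_+^2=\omega t^2.$$

In particular, $0<T_+\le\sqrt\omega\,T$, so the step can be repeated. Let $1+2\eta>1$ be the factor by which it multiplies $\|x\|$ when $T=T_0$.

**Phase 2.** (Restoring $T$) Take $H=\nu I$, where $\nu=\lambda T$ and $\lambda\in[T_0/2,2T_0]$. Whatever value the rule returns,

$$x_+=(1-\alpha\nu)h+(1-\alpha)tu,\qquad T_+=\frac{|\nu(1-\alpha\nu)+(1-\alpha)T^2|}{T|1-\nu|}.$$

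As $T\to0$, we have $T_+\to\lambda$ and $\|x_+\|/\|x\|\to1$, uniformly in $\lambda$. By the intermediate value theorem, there is $T_1>0$ with the following property. Whenever $0<T<T_1$, some $\nu\in(0,L)$ gives $T_+=T_0$ and $\|x_+\|\ge\|x\|/(1+\eta)$.

**Phase 3.** (Closing the block) Start with $T=T_0$ and take $N\ge1$ steps of Phase 1, where $\omega^{N/2}T_0<T_1$. In each of them replace $Laa^T$ by $(1-\epsilon)Laa^T+\epsilon\gamma^{-1}I$, computing $a$ from the current state. This preserves $\gamma$ and $\delta$, and places the spectrum in $(0,L)$.

By continuity, for small $\epsilon>0$ these steps multiply $\|x\|$ by more than $1+\eta$ and end with $0<T<T_1$. One step of Phase 2 then restores $T_0$, with a net increase of $\|x\|$. Remark 2.5 completes the proof. □

**Theorem 3.4.** *A constant rule $\delta$ is $L$-stable if and only if $\delta^2L\le2(2-\alpha)$ and (3.2) holds. In that case the rate (3.7) holds. For $\alpha=1$, the condition is*

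$$L\le\min\Big\{\frac2{\delta^2},\ \frac6{1+\sqrt{1+3\delta^2}}\Big\},$$

*where $2/0=\infty$.*

*Proof.* Suppose that both inequalities hold. If $\alpha L>2$, apply Lemma 3.1(b). If $\alpha L\le2$, the right side of (3.1) is at least $2(2-\alpha)/L$ for every $\gamma>1/L$, so Lemma 3.1(a) applies.

If $\delta^2L>2(2-\alpha)$, then Lemma 3.3 applies with $\gamma$ slightly larger than $1/L$.

Finally, suppose that (3.2) fails, that is, $\delta^2T_*^2L^2>4\zeta(\zeta-L)$. With $v=(\delta T_*,1)^T$, this reads $L^2\|v\|^2>(2\zeta-L)^2$. Hence $L(1+\|v\|)/2>\zeta$. The left side of (3.8) is the linear function $e_2^THv$ of $H$. It vanishes at $H=0$, and equals $L(1+\|v\|)/2$ at $H=Laa^T$, where $a$ is the unit bisector of $e_2$ and $v$. Both matrices lie in the closure of the convex set $\{0\prec H\prec LI\}$. The function therefore takes the value $\zeta$ in that set, and Lemma 3.2 applies. □

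The next theorem shows what is lost by departing from the BFGS direction.

**Theorem 3.5.** *No rule is $L$-stable for $L>1+2/\alpha$. For $L=1+2/\alpha$, a rule is $L$-stable if and only if $\delta(\gamma)=0$ for all $\gamma>1/L$.*

*Proof.* The matrix $H=\zeta I$ satisfies (3.8) for every rule, which proves the first assertion. Let $L=\zeta$. Sufficiency follows from Theorem 3.4, since only values $\gamma_k>1/L$ occur. If $\delta=\delta(\gamma)\ne0$ for some $\gamma>1/\zeta$, take

$$H=\begin{pmatrix}1/\gamma&\epsilon\delta\\ \epsilon\delta&\zeta-\epsilon\delta^2T_*\end{pmatrix}.$$

It satisfies (3.8), and $\det(\zeta I-H)=\epsilon\delta^2\big(T_*(\zeta-1/\gamma)-\epsilon\big)$. Thus $0\prec H\prec\zeta I$ for small $\epsilon>0$, and Lemma 3.2 applies. □

**Corollary 3.6.** *Apply limited memory BFGS, with any memory $m\ge1$ and constant steplength $\alpha\in(0,2)$, to a strictly convex quadratic. Suppose that its initial matrices $H_k^0$ are symmetric, with the spectra of $H_k^0A$ in a fixed compact subset of $(0,1+2/\alpha)$. Then it converges R-linearly.*

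*Proof.* Let $H_k$ be the matrix obtained before the newest pair is applied. The method is then Algorithm 2.1 with $\delta=0$. For $A=I$, a BFGS update is the map $H\mapsto\Pi H\Pi+uu^T$. It preserves the bounds $\min\{\mu,1\}I\preceq H\preceq\max\{\ell,1\}I$, so Theorem 3.4 applies. □

## 4 A Variant of the Switching Rule

We now treat all switching rules and identify the best one.

**Theorem 4.1.** *A switching rule is $L$-stable if and only if $\delta=\delta(\gamma)$ satisfies (3.1) for every $\gamma>1/L$. In that case (3.7) holds with $b=0$.*

*Proof.* If (3.1) holds for every $\gamma>1/L$, then letting $\gamma\to\infty$ shows that $\alpha L\le2$. Lemma 3.1(a) applies.

Conversely, suppose that (3.1) fails at some $\gamma>1/L$, that is,

$$\frac{\delta^2-\alpha(2-\alpha)}{\gamma}>(2-\alpha)(2-\alpha L).\tag{4.1}$$

If $\delta^2\ge(2-\alpha)\gamma$, use Lemma 3.3. Otherwise (4.1) gives $\alpha L>1$, so $2>1/L$. Moreover $\delta^2<2\gamma$, which means that either $\delta=2<\gamma$ or $\delta=\gamma<2$.

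The left side of (4.1) decreases with $\gamma$ when $\delta=2$, and increases with $\gamma$ when $\delta=\gamma$. In both cases, (4.1) therefore also holds at $\gamma=2$, where every switching rule has $\delta=2$. Lemma 3.3 applies there. □

**Corollary 4.2.**

*(i) The three-term DK rule $\delta=\gamma$ is not $L$-stable for any $L$ or $\alpha$.*

*(ii) Let $\delta=\gamma$ for $\gamma<\gamma_0$ and $\delta=2$ for $\gamma\ge\gamma_0$. For $L>1/\gamma_0$, this rule is $L$-stable if and only if*

$$\max\{\gamma_0,\,4/\gamma_0\}\le(2-\alpha)\big(2-\alpha(L-1/\gamma_0)\big).\tag{4.2}$$

*Such a steplength exists if and only if $1<\gamma_0<4$.*

*(iii) The MDL rule and the rule $\delta^{DH}$ are each $L$-stable if and only if $L\le1-\alpha/2$.*

*(iv) The rule $\delta=\min\{\gamma,2\}$ is $L$-stable whenever some switching rule is. For $L>1/2$, it is $L$-stable if and only if*

$$\alpha\le\frac4{2L+1+\sqrt{(2L-1)^2+4}}.\tag{4.3}$$

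*Proof.* For (i), inequality (3.1) fails when $\gamma$ is large.

For (ii), the supremum of the left side of (4.1) is $\max\{\gamma_0,4/\gamma_0\}-\alpha(2-\alpha)/\gamma_0$, by the monotonicity noted above. This gives (4.2). Its right side is less than 4 and tends to 4 as $\alpha\to0$.

For the MDL rule, the supremum is $(4-\alpha(2-\alpha))L$, which gives $L\le1-\alpha/2$. If $L\le1$, the rule $\delta^{DH}$ agrees with the MDL rule for $\gamma>1/L$. If $L>1$, it is not $L$-stable by (ii). This proves (iii).

Finally, $\min\{\gamma,2\}$ minimizes $\delta^2$ pointwise among switching rules. Solving (4.2) with $\gamma_0=2$ for $\alpha\in(0,2)$ gives (4.3). □

Thus, for $L>1$, neither direction is $L$-stable on its own with any steplength, yet a suitable switch between them is. The switching point of [5] is an excluded endpoint of the interval $(1,4)$. The best point is 2, where the two directions coincide.

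The positive results extend locally beyond quadratics.

**Theorem 4.3.** *Let $f$ be $C^2$ near $x^*$, with $g(x^*)=0$ and $A=\nabla^2f(x^*)\succ0$. Let $\delta$ be an $L$-stable constant or switching rule, and let the spectra of $H_kA$ lie in $[\mu,\ell]\subset(0,L)$. If $x_1\ne x_2$ are sufficiently close to $x^*$, then Algorithm 2.1 is well defined and converges R-linearly to $x^*$.*

*Proof.* Normalize so that $A=I$ and $x^*=0$. Given $\epsilon>0$, we have $\|g(x)-x\|\le\epsilon\|x\|$ and $\|y_k-s_k\|\le\epsilon\|s_k\|$ for points in a small ball about zero. Hence $\gamma_k=(1+O(\epsilon))\bar\gamma$, where $\bar\gamma=1/(u^TH_ku)$.

Let $\bar d=-\Pi H_kv-tu$, with $v$ formed from the actual $\delta_k$. If $\alpha L>2$, the rule is constant and Lemma 3.1(b) applies to $\bar d$. If $\alpha L\le2$, put $L'=(\ell+L)/2$. For small $\epsilon$, we have $\gamma_k>1/L$ and $(2-\alpha L)\gamma_k\le(2-\alpha L')\bar\gamma$. Thus Lemma 3.1(a) applies to $\bar d$ with $L'$ in place of $L$.

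In both cases $\delta_k$ is bounded, so (2.1) gives $\|d_{k+1}-\bar d\|=O(\epsilon)\|x\|$. Also,

$$\mu\|h\|\le\|\Pi H_kh\|\le\|\Pi H_kv\|+\ell|\delta_kt|,$$

so $\|x\|=O(\|\bar d\|)$. The unit vectors along $d_{k+1}$ and $\bar d$ therefore differ by $O(\epsilon)$. It follows that $V_+\le(1-c\mu+O(\epsilon))V$.

Fix $\epsilon$ so that this factor is less than one. Since $(1-b)\|x\|^2\le V\le\|x\|^2$, induction keeps the iterates in the ball and proves the claim. □

## 5 The Unpreconditioned Method

A run with $A=I$ and a fixed preconditioner $H$ is equivalent to an unpreconditioned run with $A=H$. The example $H=\zeta I$ thus shows that the BFGS limit $1+2/\alpha$ remains exact for $H_k=I$, when $x_1$ and $x_2$ are arbitrary. For $\alpha=1$ and $A=3I$, the iterates in that example run around an equilateral triangle centered at $x^*$.

We now show that the instability of the MDL direction and of the rule (2.2) also occurs without preconditioning.

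**Proposition 5.1.** *If $L>4/(2+\alpha)$, then the MDL rule with $H_k=I$ has an unbounded run on a quadratic of two variables with spectrum in $(0,L)$. In particular, this happens for every $\alpha\in(0,2)$ when $L\ge2$.*

*Proof.* We work with $A=I$ and a fixed diagonal $H$. For $\xi>1$, choose $w\in(0,1/2)$ such that

$$1-2w=\alpha\Big(\frac w{\xi-1}+\frac{1-w}{\xi+1}\Big).$$

Put $J=\operatorname{diag}(\xi,-\xi)$, $s_1=(\sqrt w,\sqrt{1-w})^T$, $x_1=(J-I)^{-1}s_1$ and $x_2=Jx_1$. Then $\theta=x_2^Ts_1>0$ and $s_1^TJs_1=-\alpha\theta$. Define

$$H=\frac1\alpha\operatorname{diag}\Big(\frac{\xi-1}{\theta+\xi/(\xi-1)},\ \frac{3\xi-1}{\theta+\xi/(\xi+1)}\Big).$$

Direct substitution gives $-\alpha H(x_2+\theta s_1)=Js_1-(2\xi-1)s_1$. Lemma 2.4 now yields $\alpha d_2=Js_1$, so $x_3=Jx_2$. Since $J/\xi$ is orthogonal and commutes with $H$, induction gives $x_k=J^{k-1}x_1$.

As $\xi\downarrow1$, we have $w\to0$ and $\alpha\theta=\xi(1-2w)\to1$. The eigenvalues of $H$ therefore tend to $0$ and $4/(2+\alpha)$. □

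For the final result we use the stable manifold theorem in the following form [9, Chapter 2]. A hyperbolic fixed point of a smooth local diffeomorphism persists under $C^1$-small perturbations, and its local stable manifold varies continuously in the $C^1$ topology.

**Theorem 5.2.** *There are a quadratic of two variables with both eigenvalues in $(0,1)$ and a point $x_1$ for which the rule $\delta^{DH}$, with $H_k=I$, $\alpha=1$ and $x_2=x_1-g_1$, produces $\|x_k\|\to\infty$.*

*Proof.* Take $A=I$ and $H=\operatorname{diag}(\epsilon^2,\lambda)$. If $0<\epsilon,\lambda<1$, then every $\gamma_k>1$, so $\delta_k=2$. We study the iteration with $\delta=2$ for $(\epsilon,\lambda)$ near $(0,1)$.

**Phase 1.** (Reduction to a planar map) By Lemma 2.4, $x_+=\Pi(I-H)(x+tu)$. Write

$$x_{k+1}=\sigma_k(1,-\epsilon w_{k-1})^T,\qquad s_k\parallel(\epsilon w_k,1)^T.$$

Then $tu=\sigma_k\epsilon(w_k-w_{k-1})(\epsilon w_k,1)^T/(1+\epsilon^2w_k^2)$. Substitution gives

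$$\sigma_{k+1}=(1-\epsilon^2R_k)\sigma_k,\qquad w_{k+1}=\frac{R_k}{w_k-w_{k-1}-\epsilon^2R_kw_k}.\tag{5.1}$$

Here $R_k$ is a smooth function of $(w_{k-1},w_k,\epsilon,\lambda)$, with

$$R_k=1+w_{k-1}w_k+(1-\lambda)w_k(w_k-2w_{k-1})+O(\epsilon^2).$$

At $(\epsilon,\lambda)=(0,1)$, the substitution $w_k=\cot\varphi_k$ turns the second equation of (5.1) into

$$\varphi_{k+1}=\varphi_{k-1}-\varphi_k\pmod\pi.\tag{5.2}$$

Such linearizations of rational recurrences are classical; see [11]. The linear map (5.2) is hyperbolic, with eigenvalues $\varrho=(\sqrt5-1)/2$ and $-1/\varrho$.

**Phase 2.** (A periodic orbit with growth) Equation (5.2) has the solution $\varphi_k=m_k\pi/29$ of period seven, where

$$(m_0,\dots,m_6)=(1,-6,7,-13,-9,-4,-5).$$

With $C_j=\cot(j\pi/29)$, the sum over one period is

$$\sum R_k=7-C_1C_6-C_6C_7-C_7C_{13}+C_{13}C_9+C_9C_4+C_4C_5-C_5C_1.$$

All these $C_j$ are positive, and

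$$C_1>9,\qquad 1<C_6<C_5<2,\qquad C_4<5/2,\qquad C_{13}<C_9<1.$$

Thus $\sum R_k<7-18+1+5/2+5<0$. The periodic orbit is hyperbolic, so it persists for $(\epsilon,\lambda)$ near $(0,1)$. For such parameters with $\epsilon>0$, one period multiplies $\sigma_k$ by

$$1-\epsilon^2\sum R_k+O(\epsilon^4)>1.\tag{5.3}$$

**Phase 3.** (Starting with a gradient step) For $w_1\ne0$, take $x_1=(1,\epsilon/(\lambda w_1))^T$ and $x_2=(I-H)x_1$. These initial states form the curve

$$w_0=-\frac{1-\lambda}{\lambda(1-\epsilon^2)w_1}.$$

At $(\epsilon,\lambda)=(0,1)$, this is the curve $\varphi_0=\pi/2$. The solution

$$\varphi_k=\frac{m_k\pi}{29}+\frac{27\pi}{58}\varrho^k$$

of (5.2) starts on it and tends to the periodic orbit. For $k\ge1$, the number $\varphi_k/\pi$ is irrational. Hence $w_1\ne0$ and no singularity of (5.1) is met.

The initial curve has tangent $(0,1)$, which is transverse to the stable direction $(1,\varrho)$. After finitely many periods, its image therefore crosses the local stable manifold transversally. This crossing persists for small $\epsilon>0$ and for $\lambda<1$ close to one. The resulting run approaches the perturbed periodic orbit, and all its factors $1-\epsilon^2R_k$ are positive. By (5.3), $|\sigma_k|\to\infty$. □

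On the quadratic of Theorem 5.2, both the gradient method and the memoryless BFGS method converge with unit steps from every starting point.

## 6 Conclusions

For strictly convex quadratics with variable preconditioning, we have found the exact range of constant steplengths for every constant rule and every switching rule in the family (2.1). The BFGS direction is the only rule that attains the largest possible limit, $L=1+2/\alpha$. The switch of [5], without its safeguards, attains only $L=1-\alpha/2$. Replacing the test $s_k^Ty_k\ge\|y_k\|^2$ by $s_k^Ty_k\ge2\|y_k\|^2$ costs nothing, preserves the secant condition, and makes every $L$ admissible with a suitable steplength.

We have not determined the exact limits of the switching rules when $H_k=I$ throughout. For the rule of [5] with unit steps, Corollary 4.2 and Theorem 5.2 place that limit in $[1/2,1)$.
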